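# The Exact Wall-Clock Rate of Strongly Convex Federated Learning, Attained by Pipelined Time-Triggered Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**—Time-triggered federated learning (FL) aggregates on a fixed clock so that slow users do not hold up fast ones. We determine how fast such a scheme can be, and whether event triggering can be faster. We assume smooth convex local losses with known constants, a quadratic regularizer and exact gradients, and take the worst case over non-IID data and dimension. Each user has its own fixed computation and uplink latencies. When computations and uploads may be pipelined, the optimal exponent of linear convergence per unit time is the root of an explicit scalar equation. No randomized or event-triggered first-order protocol exceeds it, whatever local training it uses. If the latencies are positive multiples of the clock period, a server that only averages stale local models attains it. We also treat non-pipelined, single-gradient jobs with limited bandwidth and independent packet losses. In large, ill-conditioned networks with a bounded number of tiers and no dominant user, random time-triggered selection approaches the corresponding exponent while serving a vanishing fraction of the users per round.

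**Index Terms**—Federated learning, stragglers, minimax rate, convergence analysis, resource allocation.

## I. Introduction

In FL, a server and its users train one model without pooling their data. Synchronous aggregation [1] waits for the slowest user. Asynchronous aggregation [2] does not wait, but it uses stale models and favors fast users. Zhou, Deng, Xia, Wu and Bennis [3] proposed TT-Fed, which aggregates every $\Delta T$ seconds and thereby sorts users into tiers by latency. Their goal was to choose the schedule and the resources that minimize the training loss. Their convergence bound assumes bounded gradient dissimilarity and has a residual error term, and their aggregation weights are heuristic. They give no converse, so the possible cost of a fixed clock was left open.

Existing optimality results for distributed training mostly determine orders of magnitude. Round and time complexities with uniform speeds appear in [4], [5]. For unequal speeds and stochastic gradients, order-optimal times are given in [6], [7]. They use one global smoothness constant, so with non-IID data their deterministic term scales with the largest latency. Upper bounds that depend on individual delays or update periods appear in [8], [9]. The benefit of local steps for one fixed algorithm is computed in [10].

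Exact rates are known for a single smooth function. The triple momentum method [11] has the optimal exponent, by the lower bound of Drori and Taylor [12], and it was recently extended to composite problems [13]. To our knowledge, no exact rate is known when computation and communication both take time and users differ in both. Our contributions, for the loss class of Section II, are as follows.

- We find the exact optimal wall-clock exponent with pipelining, for any two or more users and any fixed latencies. The converse allows local training, randomization, data-dependent triggering and unrestricted messages, and it has no linear-span assumption.
- For latencies that are positive multiples of $\Delta T$, we attain this exponent by time-triggered model averaging with explicit weights. No dissimilarity bound is needed.
- We show that the two latencies do not simply add. In ill-conditioned problems without a dominant user, a user with computation latency $c$ and uplink latency $\ell$ is charged $c^2+\ell^2/3$ if $\ell\le3c$, and $(c+\ell)^2/4$ otherwise.
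- For single-gradient jobs, we show that pipelining can be dropped in large, ill-conditioned networks with a bounded number of tiers. Independent packet losses and sparse user selection then cost an arbitrarily small fraction of the exponent.

Section II gives the model and the algorithm. Section III states the exact rate, and Section IV treats user selection over unreliable links. Section V evaluates the rate on two examples, and Section VI concludes. The main proofs are in the appendices.

## II. System Model

A server and $U\ge2$ users minimize
$$F(w)=\frac\mu2\|w\|^2+\sum_{u=1}^U f_u(w),\qquad w\in\mathbb R^d.\tag{1}$$
Each $f_u$ is convex and $L_u$-smooth, and the constants $\mu,L_u>0$ are known. The losses need not be related to one another. The minimizer is $w^*$.

### A. Computation and Transmission Model

When user $u$ queries a point, it obtains the value and gradient of $f_u$ there after time $c_u>0$. Its messages reach the server after time $\ell_u\ge0$. As in [3], the downlink and the server are instantaneous. Time is measured in rounds of length $\Delta T$. Until Section IV we allow *pipelining*: several queries and uploads may be in progress at once.

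**Definition 1 (Protocol).** Each node decides when and where to query, and when and what to send. These decisions are measurable functions of a shared random seed and of what the node has received. Finitely many actions occur before any given time, and the number of queries among them is bounded independently of $d$ and of the losses. The server's estimate at time $K$ is $w^K$.

This includes synchronous, asynchronous and tiered FL with any number of local steps.

### B. Time-Triggered Averaging

Let $c_u,\ell_u$ be positive integers. User $u$ has parameters $t_u\in[0,1)$ and $\mu_u,Y_u>0$, specified in Section III. We omit the index $u$ where possible. The gradient $g^k=\nabla f_u(v^k)$ is requested in round $k-c$ and is ready in round $k$. The vectors $z^k$ and $h^k$ are the user's estimates of $w^*$ and $\nabla f_u(w^*)$.

**Algorithm 1.** Each user first computes and uploads $\nabla f_u(0)$. For $k\le0$ set $z^k=0$, $h^k=\nabla f_u(0)$ and $b^k=-\nabla f_u(0)/Y$. Set $v^k=0$ for $k\le c$. Each round $k\ge1$ has three steps.

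(a) **Global aggregation.** The server broadcasts
$$w^k=\frac{\sum_uY_u\,b_u^{k-\ell_u}}{\sum_uY_u}.\tag{2}$$

(b) **Local update.** Each user solves for $(z^k,h^k)$ the equations
$$(2-t)h^k+th^{k-c}=2g^k+(1-t)L(z^k-z^{k-c}),\tag{3}$$
$$z^k+(h^k+\mu_uz^k)/Y=2w^k-b^{k-\ell}.\tag{4}$$
This is a nonsingular $2\times2$ linear system with scalar coefficients.

(c) **Upload and query.** The user uploads $b^k$ and queries $v^{k+c}$, where
$$b^k=z^k-\frac{h^k+\mu_uz^k}{Y},\qquad v^{k+c}=tv^k+(1-t)z^k+\frac tL(h^k-g^k).\tag{5}$$

The reflection in (4) is that of Peaceman–Rachford splitting, used for FL in [14]. Sending such "wave variables" over delayed links comes from teleoperation [15] and was used for distributed optimization in [16]. Equation (3) replaces the local proximal step by a single gradient.

### C. Problem Formulation

Let $R^2=\|w^*\|^2+\sum_u\|\nabla f_u(w^*)\|^2$. Throughout, $C_0$ denotes a constant that may depend on the system parameters and the protocol, but not on $K$, $d$ or the losses.

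**Definition 2 (Exponent).** A protocol achieves exponent $\rho$ if $\mathbb E\|w^K-w^*\|^2\le C_0e^{-2\rho K}R^2$ for all $K$, $d$ and admissible losses.

Our problem is to find the supremum of the achievable exponents. A fixed start-up time affects only $C_0$.

## III. Convergence Analysis

For $x>0$ and $y\ge0$ define
$$\varphi(x,y)=\begin{cases}\sinh^2\dfrac{x+y}2,& e^{x+y}\ge2e^{2x}-1,\\[2mm]\dfrac{(e^x-1)^2}{2e^x-1}\cosh^2\dfrac y2+\dfrac{(e^x+1)^2}{2e^x+1}\sinh^2\dfrac y2,&\text{otherwise.}\end{cases}\tag{6}$$

A *recentering* of the uplink latencies picks a user $u_0$ and a number $\delta\in[0,\ell_{u_0}]$. It sets $\ell'_{u_0}=\ell_{u_0}-\delta$ and $\ell'_u=\ell_u+\delta$ for $u\ne u_0$. Let $\rho^*$ solve
$$\boxed{\ \min_{\ell'}\ \sum_{u=1}^UL_u\,\varphi(\rho c_u,\rho\ell'_u)=\mu\ }\tag{7}$$
where the minimum is over recenterings. The two branches of (6) agree on their common boundary, by Lemma 1 in Appendix A, and each increases in both arguments. The left side of (7) therefore increases continuously and strictly from $0$ to $\infty$, so $\rho^*$ is unique.

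To set the parameters of Algorithm 1, write
$$r=e^{-x},\quad S=\sinh\frac y2,\quad C=\cosh\frac y2,\quad t=\min\Big\{r^2,\frac2{1+e^{x+y}}\Big\},\tag{8}$$
$$n_\pm=2r\mp t(1\pm r),\qquad\sigma_\pm=\frac{(1-t)(1\pm r)}{n_\pm},\qquad\sigma=\sigma_++\sigma_-.\tag{9}$$
Fix a minimizing $\ell'$ in (7). For user $u$, evaluate these quantities at $(x,y)=(\rho^*c_u,\rho^*\ell'_u)$ and set
$$t_u=t,\qquad\mu_u=L_u\varphi(x,y),\qquad Y_u=L_u\sigma SC.\tag{10}$$
Then $\sum_u\mu_u=\mu$.

**Theorem 1.** *Consider the pipelined model with integer latencies $c_u\ge1$ and $\ell_u\ge0$.*

*(a) If every $\ell_u\ge1$, then Algorithm 1 with parameters (10) satisfies, for all $K$,*
$$\|w^K-w^*\|^2\le C_0\,e^{-2\rho^*K}\|w^*\|^2.$$

*(b) For every protocol and every integer $K\ge1$, there are a dimension $d$ and admissible losses with $0<R^2\le C_0\|w^*\|^2$ such that*
$$\mathbb E\|w^K-w^*\|^2\ge\tfrac13\,e^{-2\rho^*K}\|w^*\|^2.$$

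*Proof.* Part (a) is proved in Appendix A and part (b) in Appendix B. ∎

**Proposition 1.** *In the pipelined model with real $c_u>0$ and $\ell_u\ge0$, the supremum of the achievable exponents is $\rho^*$. Algorithm 1 approaches it as the clock is refined. As $\mu\to0$ with the other parameters fixed, $\rho^*\sim\sqrt{\mu/\Lambda}$, where*
$$\Lambda=\min_{\ell'}\sum_uL_u\,\psi(c_u,\ell'_u),\qquad\psi(c,\ell)=\begin{cases}c^2+\ell^2/3,&\ell\le3c,\\(c+\ell)^2/4,&\ell\ge3c.\end{cases}\tag{11}$$

*Proof.* A system can simulate one with larger latencies. Apply Theorem 1(a) with the latencies rounded up to positive multiples of a small period, and Theorem 1(b) with them rounded down. The root of (7) is continuous in the latencies, so both exponents tend to $\rho^*$. For (11), Taylor expansion gives $\varphi(\rho c,\rho\ell)/\rho^2\to\psi(c,\ell)$ as $\rho\to0$, uniformly for bounded $\ell$. ∎

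**Remark 1 (Weights).** The factor $\sigma SC$ equals $\frac12\sinh(x+y)$ on the first branch of (6). On the second it equals $\frac\sigma2\sinh y$, with $\sigma$ depending only on $x$. It is thus strictly increasing in $y$. By Lemma 2, $\ell'=\ell$ unless one user would hold more than half of the total weight, in which case we call that user *dominant*. Without a dominant user, the weights for small $\mu$ are asymptotically proportional to
$$L_u\min\{2\ell_u/3,\ (c_u+\ell_u)/2\}.$$
This gives a quantitative form to the suggestion in [3] that slower users should weigh more.

**Remark 2 (Special cases).** If all $(c_u,\ell_u)=(1,0)$, then (7) gives $e^{-\rho^*}=1-\kappa^{-1/2}$ with $\kappa=1+\sum_uL_u/\mu$. This is the rate of [11], [12]. For equal $L_u$, $\ell_u=1$ and $c_u\to0$, it gives the Peaceman–Rachford rate $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. In general, by (11), the training time follows a smoothness-weighted root mean square of the latencies.

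## IV. Resource Allocation over Unreliable Links

We now remove pipelining and impose constraints like those of [3].

- User $u$ belongs to tier $m_u\in\{1,\dots,M\}$. A *job* consists of one gradient and its upload, and takes $m_u$ rounds.
- A user runs at most one job at a time, but hears every broadcast.
- At most $B$ uploads fit in a round.
- Each upload of user $u$ is decoded independently with known probability $p_u>0$, and is acknowledged.

Any scheme in this model is a protocol with $(c_u,\ell_u)=(m_u,0)$, with the decoding outcomes included in the seed. By Theorem 1(b), its exponent is at most the root $\rho_0$ of
$$\sum_uL_u\frac{(e^{\rho m_u}-1)^2}{2e^{\rho m_u}-1}=\mu.\tag{12}$$

Fix $\varepsilon\in(0,1)$ and define the selection probabilities
$$\pi_u=\frac{\rho_0m_u}{p_u}\Big(8+\frac{272}\varepsilon\sqrt{ML_u/\mu}\Big).\tag{13}$$
Suppose that $\pi_um_u\le1/2$ for all $u$.

**Algorithm 2.**

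(a) **User selection.** Greedily split each tier into groups whose $\pi_u$ sum to at most one. This gives at most $M+2\sum_u\pi_u$ groups, and each group receives one sub-channel. Independently for each group and round, draw in advance at most one member, namely $u$ with probability $\pi_u$.

User $u$ runs a job ending in round $k$ if it is drawn in round $k$ and in none of the previous $m_u-1$ rounds. Its jobs therefore never overlap. Let $I_u^k$ indicate that this job is run and decoded. Its mean is $\lambda_u=p_u\pi_u(1-\pi_u)^{m_u-1}$.

(b) **Local recursion.** Omitting the index $u$, put
$$r=e^{-(1-\varepsilon/2)\rho_0m},\quad N=\frac{L(1-r)}{r(2-r)},\quad\nu=\frac{\varepsilon\lambda}{48},\quad(\mathsf Da)^k=\frac{(2+r)a^k-r^2a^{k-m}}{(2-r)(1+r)}.$$
The query point $v^k$ of a job ending in round $k$ is defined, for every $k\ge1$, by
$$v^k+\nu(v^k-\bar v^k)=r^2v^{k-m}+(1-r^2)(\mathsf Dw)^{k-m}.\tag{14}$$
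The pair $(\bar v^{k+m},h^{k+m})$ equals $(v^k,\nabla f(v^k))$ if $I^k=1$, and $(\bar v^k,h^k)$ otherwise.

(c) **Global aggregation.** Let
$$\hat q^k=h^k+\frac{I^k}\lambda\big(\nabla f(v^k)-h^k\big)+N(w^k-rw^{k-m}).$$
The server broadcasts the solution $w^k$ of the linear equation
$$\sum_u(\mathsf D_u\hat q_u)^k+\sum_m\kappa_m(w^k-w^{k-m})+\mu_0w^k=0.\tag{15}$$
Here $m$ runs over the nonempty tiers, $\kappa_m=\varepsilon\mu/(8M\rho_0m)$, and $\mu_0=\mu-\sum_uN_u(1-r_u)$.

Initially $w^k=v^k=\hat q^k=0$ for $k\le0$, and $\bar v^k=h^k=0$ for $k\le m$. The first jobs start up to $M$ rounds before round 1.

The recursion adapts proximal triple momentum [13]. The gradient estimator is that of SAGA [17], and the $\nu$ term is the sampled negative momentum of [18], [19].

**Theorem 2.** *In the model of this section, suppose that $\pi_um_u\le1/2$ for all $u$ and that $B\ge M+2\sum_u\pi_u$. Then Algorithm 2 achieves exponent $(1-\varepsilon)\rho_0$, and no scheme achieves more than $\rho_0$.*

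*Proof.* The converse was shown above. Achievability is proved in Appendix C. ∎

To interpret the conditions, let $\Lambda_0=\sum_uL_um_u^2$. Since $\varphi(x,0)\ge x^2/4$, we have $\rho_0\le2\sqrt{\mu/\Lambda_0}$. Fix $M$, $\varepsilon$ and a lower bound $p_{\min}$ on the $p_u$. The first condition then holds once $\mu/\Lambda_0$ and $\max_uL_u/\Lambda_0$ are small enough. By Cauchy–Schwarz,
$$\sum_u\pi_u\le\big(8M\rho_0U+544\,\varepsilon^{-1}\sqrt{MU}\big)/p_{\min}.$$
So $B=O(\rho_0U+\sqrt U)$ suffices, which is $o(U)$ as both ratios tend to zero. The constants are not optimized, and the theorem should be read as a statement about very large networks.

## V. Numerical Results

The following values are evaluations of (11), not simulations. Take 20 users with equal $L_u$, of whom 19 have $(c,\ell)=(1,1)$. The table gives the time per $e$-fold reduction of the distance to $w^*$, in units of $\sqrt{\sum_uL_u/\mu}$, as $\mu\to0$. "No local training" means that a gradient can be used only after it reaches the server, which corresponds to latencies $(c+\ell,0)$.

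| Straggler $(c,\ell)$ | Synchronous triple momentum | Pipelined optimum, no local training | Algorithm 1 |
|---|---|---|---|
| $(10,1)$ | 11 | 3.14 | 2.51 |
| $(1,10)$ | 11 | 3.14 | 1.67 |

The two stragglers have the same total latency and would share a tier in TT-Fed. Yet the slow processor makes optimal training about 50% longer than the slow link does.

## VI. Conclusion

For smooth, strongly convex FL with exact gradients, fixed latencies and pipelining, (7) gives the optimal wall-clock exponent. On a sufficiently fine clock, time-triggered averaging loses nothing to event triggering. For single-gradient jobs, the same law holds asymptotically in large, ill-conditioned networks without pipelining and with packet losses. We have not determined the exact exponent for small non-pipelined networks, for non-pipelined local training, or for stochastic gradients.

## Appendix A: Proof of Theorem 1(a)

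Auxiliary symbols are local to each appendix.

**Lemma 1.** *Fix $x>0$ and $y\ge0$.*

*(i) If $t$ in (9) ranges over $[0,r^2]$, then $\sigma_-C^2+\sigma_+S^2$ is minimized by the $t$ in (8), with minimum $\varphi=\varphi(x,y)$. At this $t$ we have $n_+C\ge n_-S$, with equality unless $t=r^2$.*

*(ii) At this $t$, for any vectors $X,G$, put $\zeta=(1-t)X+tG$, $\eta=\zeta-2G$ and $P=G+\varphi X$. Then*
$$\zeta-r\eta=n_-(P-\sigma S^2X),\qquad\zeta+r\eta=n_+(\sigma C^2X-P).\tag{16}$$
*If $y>0$, then with $a=X+P/(\sigma SC)$ and $b=X-P/(\sigma SC)$,*
$$\|\zeta\|^2-r^2\|\eta\|^2=\tfrac14n_-n_+\sigma^2SC\,\big(e^{-y}\|a\|^2-e^{y}\|b\|^2\big).\tag{17}$$

*Proof.* Both $n_\pm$ are positive on $[0,r^2]$. Let $\omega=n_+/n_-$. The identity $(1-r)n_-+(1+r)n_+=4r(1-t)$ gives
$$\sigma_-=\sinh^2\tfrac x2+\tfrac\omega2\sinh x,\qquad\sigma_+=\cosh^2\tfrac x2+\tfrac1{2\omega}\sinh x.$$
Hence
$$\sigma_-C^2+\sigma_+S^2=\sinh^2\frac{x+y}2+\frac{\sinh x}{2\omega}(\omega C-S)^2.$$
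As $t$ increases from $0$, $\omega$ decreases from $1$, and it reaches $S/C$ at $t=2/(1+e^{x+y})$. Until then the last term decreases. At $t=r^2$ we have $\sigma_\pm=(e^x\pm1)^2/(2e^x\pm1)$. This proves (i).

Expansion gives $\zeta-r\eta=n_-(G+\sigma_-X)$ and $\zeta+r\eta=n_+(\sigma_+X-G)$. Since $\varphi=\sigma_-+\sigma S^2=\sigma C^2-\sigma_+$, this is (16). The two brackets in (16) equal
$$\tfrac{\sigma S}2(e^{-y/2}a-e^{y/2}b)\quad\text{and}\quad\tfrac{\sigma C}2(e^{-y/2}a+e^{y/2}b).$$
Their inner product gives (17). ∎

**Lemma 2.** *Let $\ell'$ attain the minimum in (7). If $\delta=0$, no $Y_u$ exceeds the sum of the others. If $\delta>0$, then $\delta<\ell_{u_0}$ and $Y_{u_0}=\sum_{u\ne u_0}Y_u$.*

*Proof.* Freeze each $t_u$. By Lemma 1(i), $\ell'$ also minimizes $\sum_uL_u(\sigma_-+\sigma S^2)$ with these frozen values. Along the recenterings toward any user $u_0$, the derivative of this sum in $\delta$ is $\rho^*(\sum_{u\ne u_0}Y_u-Y_{u_0})$.

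If $\delta=0$, this is nonnegative for every $u_0$ with $\ell_{u_0}>0$, and the other users have $Y_{u_0}=0$. At $\delta=\ell_{u_0}>0$ we would have $Y_{u_0}=0$ and a positive derivative, which is impossible at a minimum. At an interior minimum the derivative vanishes. ∎

In particular, all $Y_u$ are positive when all $\ell_u\ge1$.

We use the standard inequality for a convex $L$-smooth function [20]:
$$f(v')\ge f(v)+\langle\nabla f(v),v'-v\rangle+\frac1{2L}\|\nabla f(v)-\nabla f(v')\|^2.\tag{18}$$
Define
$$J(v)=f(v)-f(w^*)-\langle\nabla f(w^*),v-w^*\rangle,\qquad V(v)=J(v)-\frac{\|\nabla f(v)-\nabla f(w^*)\|^2}{2L}.$$
By (18), $V\ge0$.

Equations (2)–(5) have the stationary solution $w=v=z=w^*$, $g=h=\nabla f_u(w^*)$, because $\sum_u(\nabla f_u(w^*)+\mu_uw^*)=0$. From now on each variable denotes its deviation from its stationary value. Averaging (18) at $v'$ and at $w^*$, with weights $t$ and $1-t$, gives
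$$V-tV'\le\big\langle g,\ (v-g/L)-t(v'-g'/L)\big\rangle\qquad(0\le t\le1),\tag{19}$$
where primes refer to the point $v'$.

Write $\rho=\rho^*$ and $[A^k]=\sum_{k=1}^Ke^{2\rho k}A^k$. Let $O(1)$ denote a quantity bounded by $C_0\|w^*\|^2$. By smoothness, all initial squared deviations and initial values of $V$ are $O(1)$.

**One user.** Apply Lemma 1(ii) with $X=z^k$ and $G=h^k/L$, and call the resulting vectors $\zeta^{k+c},\eta^k,a^k,b^k$. By (4) and (5), $b^k$ is the upload and $a^k=2w^k-b^{k-\ell}$. For $k\ge1$, equations (3) and (5) and the initialization give
$$\eta^k=\zeta^k-2g^k/L,\qquad\zeta^k=v^k-t(v^{k-c}-g^{k-c}/L).$$
So (19) becomes
$$V^k-tV^{k-c}\le\langle g^k,\zeta^k-g^k/L\rangle=\tfrac L4\big(\|\zeta^k\|^2-\|\eta^k\|^2\big).$$
Since $V\ge0$ and $t\le r^2=e^{-2\rho c}$, we have $[V^k-tV^{k-c}]\ge-O(1)$. Also $[\|\zeta^k\|^2]\le r^{-2}[\|\zeta^{k+c}\|^2]+O(1)$. Thus (17) yields
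$$e^{2\rho\ell'}[\|b^k\|^2]\le[\|a^k\|^2]+O(1).$$
Let $\beta_u^k=b_u^{k-\ell_u}$ be the model that arrives in round $k$. Because $\ell_u\ge1$,
$$e^{2\rho(\ell'_u-\ell_u)}\sum_{k=1}^{K+1}e^{2\rho k}\|\beta_u^k\|^2\le[\|a_u^k\|^2]+O(1).\tag{20}$$

**The server.** By (2), $\sum_uY_u\|a_u^k\|^2=\sum_uY_u\|\beta_u^k\|^2$. If $\delta>0$, Lemma 2 shows that $a^k_{u_0}$ is the $Y$-weighted mean of the other users' $\beta_u^k$. In that case
$$Y_{u_0}\|a_{u_0}^k\|^2\le\sum_{u\ne u_0}Y_u\|\beta_u^k\|^2.$$
With $\Omega=e^{2\rho\delta}\ge1$, we obtain in both cases
$$\Omega Y_{u_0}\|a^k_{u_0}\|^2+\sum_{u\ne u_0}Y_u\|a_u^k\|^2\le E^k:=Y_{u_0}\|\beta_{u_0}^k\|^2+\Omega\sum_{u\ne u_0}Y_u\|\beta_u^k\|^2.$$
Multiply (20) by $\Omega Y_{u_0}$ for $u_0$ and by $Y_u$ for the other users, and add. This gives
$$\sum_{k=1}^{K+1}e^{2\rho k}E^k\le\sum_{k=1}^Ke^{2\rho k}E^k+O(1),$$
so $e^{2\rho(K+1)}E^{K+1}=O(1)$. Finally, $\|w^{K+1}\|^2\le E^{K+1}/\sum_uY_u$ by (2) and convexity. ∎

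## Appendix B: Proof of Theorem 1(b)

We build losses whose minimizer decays like $e^{-\rho k}$ along orthogonal subspaces, where $\rho=\rho^*$. The server will be unable to see the $k$-th subspace before time $k$. The chains in Step 2 are a vector-valued variant of those in [12]. The random embedding and the norm barrier are standard devices [21], [22].

### Step 1: Geometry

Put $\omega_u=e^{-\rho(\ell_u'-\ell_u)}$. We choose a vector $z\in\mathbb R^3$, orthonormal pairs $(a_u,b_u)$ and numbers $\nu_u>0$ such that
$$z=\nu_u(a_u+\omega_ub_u)\ \text{ for all }u,\qquad\sum_uY_u\nu_u(a_u-\omega_ub_u)=0.\tag{21}$$

If $\delta=0$, take a unit vector $z$. By Lemma 2, the $Y_u$ are the side lengths of a possibly degenerate planar polygon. So there are unit vectors $e_u\perp z$ with $\sum_uY_ue_u=0$. Take $a_u=(z+e_u)/\sqrt2$, $b_u=(z-e_u)/\sqrt2$ and $\nu_u=1/\sqrt2$.

If $\delta>0$, take orthonormal $e_1,e_2$ and $z=e_1+e^{-\rho\delta}e_2$. Let $(a_u,b_u,\nu_u)$ be $(e_2,e_1,e^{-\rho\delta})$ for $u_0$, and $(e_1,e_2,1)$ for the others. Lemma 2 again gives (21).

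Let $\mathcal H=\bigoplus_{k\ge1}\mathbb R^3$ be the Hilbert direct sum, and write $z(k)$ for $z$ placed in the $k$-th summand. Define
$$w^\circ=\sum_ke^{-\rho k}z(k),\qquad L_ug_u^\circ=\sum_ke^{-\rho k}Y_u\nu_u\big(a_u(k)-\omega_ub_u(k)\big)-\mu_uw^\circ.$$
By (21),
$$\mu w^\circ+\sum_uL_ug_u^\circ=0.\tag{22}$$

For integer $s\ge0$, let $\mathcal N(s)$ be the sum of the first $s$ summands, and let
$$\mathcal N_u(s)=\mathcal N(s)+\operatorname{span}\{b_u(k):k\le s+\ell_u\}.$$
These spaces will contain what the server and user $u$ know before time $s+1$. They satisfy
$$\mathcal N(s)\subset\mathcal N_u(s)\subset\mathcal N(s+\ell_u).\tag{23}$$

Fix a user and omit its index. Its *blocks* are
$$\mathcal B_0=\operatorname{span}\{b(1),\dots,b(\ell)\},\qquad\mathcal B_j=\operatorname{span}\{a(j),b(j+\ell)\}\quad(j\ge1).$$
They are mutually orthogonal, and their sum contains $w^\circ$ and $g_u^\circ$. Block $\mathcal B_j$ lies in $\mathcal N_u(s)$ if $j\le s$, and is orthogonal to it if $j>s$.

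For $j\ge1$, the coordinates of $w^\circ$ and $g_u^\circ$ in $\mathcal B_j$ are $\nu e^{-\rho j}X$ and $\nu e^{-\rho j}G$, where
$$X=(1,e^{-y}),\qquad G=\sigma SC\,(1,-e^{-y})-\varphi X,\qquad y=\rho\ell'.$$
For this pair, (16) reads
$$\zeta-r\eta=n_-\sigma Se^{-y/2}(1,-1),\qquad\zeta+r\eta=n_+\sigma Ce^{-y/2}(1,1).$$
These two vectors are orthogonal, so $\|\zeta\|^2=r^2\|\eta\|^2$. Comparing their lengths by Lemma 1(i) shows that $D:=\langle\zeta,\eta\rangle/4\ge0$, and that $D=0$ unless $t=r^2$.

Put $W=-\eta/2$. Using $G=(\zeta-\eta)/2$ and $X-G=(\zeta+\eta)/(2-2t)$, we get
$$\langle W-G,W\rangle=D,\qquad\langle G-(1-r^2)W,\ X-G\rangle=\frac{1-r^2}{1-t}D=D.\tag{24}$$

### Step 2: Chains

For each $j\in\{1,\dots,c\}$, the blocks $\mathcal B_{j+ic}$, $i\ge0$, form a *chain*. With $\beta=\nu e^{-\rho j}$, the coordinates of $w^\circ$ and $g_u^\circ$ on this chain are $(\beta r^iX)_i$ and $(\beta r^iG)_i$. Define affine functions of these coordinates by
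$$A_{j,i}(p)=\big\langle\beta(G,rG,\dots,r^{i-1}G,r^iW,0,\dots),\ p\big\rangle-\beta^2D\sum_{n=0}^{i-1}r^{2n}.$$
Their limit $A_{j,\infty}$ has slope $(\beta r^iG)_i$. Equation (24) gives two properties.

**(P1)** At $p=w^\circ-g_u^\circ$, every $A_{j,i}$ equals $A_{j,\infty}$. Indeed,
$$A_{j,\infty}(p)-A_{j,i}(p)=\frac{\beta^2r^{2i}}{1-r^2}\big(\langle G-(1-r^2)W,X-G\rangle-D\big)=0.$$

**(P2)** Suppose that block $i$ of $p$ equals $-\theta\beta r^iW$ with $\theta\in[0,1]$, and that its later blocks in the chain vanish. Then for $i'>i$,
$$A_{j,i'}(p)-A_{j,i}(p)\le(\theta-1)\beta^2r^{2i}D\le0.$$

Let $g_{u,0}$ be the component of $g_u^\circ$ in $\mathcal B_0$, and set
$$\Psi_u(p)=\langle g_{u,0},p\rangle+\sum_{j=1}^{c}\sup_iA_{j,i}(p).$$
The Moreau envelope $\mathsf M\Psi(v)=\min_p\{\Psi(p)+\frac12\|v-p\|^2\}$ is convex and 1-smooth, with gradient $v-\operatorname{prox}_\Psi(v)$. By (P1), $g_u^\circ\in\partial\Psi_u(w^\circ-g_u^\circ)$, so $\nabla\mathsf M\Psi_u(w^\circ)=g_u^\circ$. By (22), $w^\circ$ minimizes (1) for the losses $L_u\mathsf M\Psi_u$.

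### Step 3: A Robust Finite-Dimensional Instance

Define $\Psi_u^n$ by replacing each supremum with $\max_{i\le n}(A_{j,i}-i/n^2)$. These functions have a common Lipschitz constant $\Gamma$, independent of $n$, and converge to $\Psi_u$ uniformly on bounded sets. So do their envelopes, since a proximal step moves a point by at most $\Gamma$. By strong convexity, the corresponding minimizers $w_n$ of (1) tend to $w^\circ$.

The component of $w^\circ$ orthogonal to $\mathcal N(K)$ has squared norm $e^{-2\rho K}\|w^\circ\|^2$. Fix $n$ so large that $\|w_n\|\ge\|w^\circ\|/2$ and the corresponding component $w_n^\perp$ satisfies
$$\|w_n^\perp\|^2\ge\tfrac34e^{-2\rho K}\|w_n\|^2.\tag{25}$$
Choose $n'\ge K+\max_u(c_u+\ell_u)$ so that $\mathcal H'=\mathcal N(n')$ contains every block on which some $\Psi_u^n$ depends. Then $w_n\in\mathcal H'$.

Let $O:\mathcal H'\to\mathbb R^d$ be a uniformly random isometry, and set
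$$\chi_u(p)=\max\{\Psi_u^n(O^\top p),\ 2\Gamma\|p\|-\Gamma'\},\qquad f_u=L_u\mathsf M\chi_u.$$
Choose $\Gamma'$, independently of $d$ and $O$, so that the second term is inactive near $O\operatorname{prox}_{\Psi_u^n}(w_n)$ for every $u$. Then $w^*=Ow_n$. Since $\|\nabla f_u\|\le2\Gamma L_u$, we also have $R^2\le C_0\|w^*\|^2$.

Let $\chi_u^s$ be $\chi_u$ with only the pieces $j+ic\le s+c$ retained. It depends on $O$ only through the restriction of $O$ to $\mathcal N_u(s+c)$.

**Claim.** *There are $R_0,\varepsilon_0>0$, independent of $d$ and $O$, with the following property for all $s\le K$. Suppose that $\|v\|\ge R_0$, or that $|\langle v,Oe\rangle|\le\varepsilon_0$ for each basis vector $e$ of each block $\mathcal B_j\subset\mathcal H'$ with $j>s$. Then $\mathsf M\chi_u$ and $\mathsf M\chi_u^s$ have the same value and gradient at $v$.*

*Proof.* Let $p=\operatorname{prox}_{\chi_u^s}(v)$. Since $\chi_u\ge\chi_u^s$, it suffices to show that $\chi_u(p)=\chi_u^s(p)$. We have $\|v-p\|\le2\Gamma$. So if $\|v\|\ge R_0$ with $R_0$ large, the norm term attains both maxima.

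In the other case, the optimality condition for $p$ gives $p=\theta_0(v-\theta_1O\bar g)$ with $\theta_0,\theta_1\in[0,1]$. Here $\bar g$ is $g_{u,0}$ plus, for each chain, a convex combination of its retained slopes.

Consider a chain with omitted pieces, and let $i$ be its last retained index, so that $j+ic>s$. On blocks $i,i+1,\dots,n$ of this chain, $O^\top p$ is within $\varepsilon_0$ per coordinate of the form in (P2). The differences $A_{j,i'}-A_{j,i}$, for $i<i'\le n$, depend only on these blocks. Each omitted piece is therefore below piece $i$ by at least $n^{-2}-O(\varepsilon_0)$, with a constant independent of $d$ and $O$. This is positive for small $\varepsilon_0$. ∎

### Step 4: What a Protocol Can Know

Consider the *ideal execution*, in which a query made by user $u$ during $[s,s+1)$ is answered with $L_u\mathsf M\chi_u^s$. The answer arrives no earlier than $s+c_u$. By (23) and induction over the events of this execution:

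- the history of user $u$ before time $s+1$ is determined by the seed and $O|_{\mathcal N_u(s)}$;
- the history of the server before time $s+1$ is determined by the seed and $O|_{\mathcal N(s)}$.

These histories include the timing of messages, and hence their absence.

Condition on the seed and $O|_{\mathcal N_u(s)}$. For each vector $e$ in the Claim, $Oe$ is uniform on the unit sphere of a space of dimension at least $d-3n'$. So any query $v$ of user $u$ in $[s,s+1)$ with $\|v\|<R_0$ satisfies
$$\mathbb P\big(|\langle v,Oe\rangle|>\varepsilon_0\big)\le\frac{R_0^2}{\varepsilon_0^2(d-3n')}.$$
The numbers of users, time slots, queries and vectors $e$ are bounded independently of $d$. For large $d$, a union bound and the Claim show that the real and ideal executions agree through time $K$ with probability at least $17/18$.

In the ideal execution, condition on the seed and $O|_{\mathcal N(K)}$. Then $w^K$ is fixed and $Ow_n^\perp$ is symmetrically distributed. With probability at least $1/2$ we have $\langle w^K,Ow_n^\perp\rangle\le0$, and then $\|w^K-w^*\|^2\ge\|w_n^\perp\|^2$. By (25), the real execution satisfies
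$$\mathbb E\|w^K-w^*\|^2\ge\Big(\frac12-\frac1{18}\Big)\frac34\,e^{-2\rho K}\|w^*\|^2=\frac13e^{-2\rho K}\|w^*\|^2.$$
This holds on average over $O$, and hence for some fixed $O$. ∎

## Appendix C: Proof of Theorem 2

Since $\pi_um_u\le1/2$, we have $\lambda_u\ge p_u\pi_u/2$. By (13),
$$\lambda_u\ge4\rho_0m_u,\qquad\lambda_u\ge136\,\varepsilon^{-1}\rho_0m_u\sqrt{ML_u/\mu}.\tag{26}$$
In particular $\rho_0m_u\le1/4$. Also $N(1-r)=L\varphi((1-\varepsilon/2)\rho_0m,0)$, and $\varphi(x,0)/x$ is increasing. Hence $\mu_0\ge\varepsilon\mu/2$.

The filter $\mathsf D$ preserves constants. So (14) and (15) also hold for deviations from the stationary values $w^*$, $\nabla f(w^*)$ and $\nabla f(w^*)+N(1-r)w^*$, and we use deviations from now on. Let $g$ and $\bar g$ be the gradient deviations at $v$ and $\bar v$. Write $J,V$ for the functions of Appendix A at $v$, and $\bar J$ for $J$ at $\bar v$.

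A subscript "$-$" denotes a delay of $m$ rounds, and $O(1)$ denotes a quantity bounded by $C_0R^2$. Put
$$[A]=\mathbb E\sum_{k=1}^Ke^{2(1-\varepsilon)\rho_0k}A^k,\qquad\vartheta=e^{-2(1-\varepsilon)\rho_0m}\ge r^2.$$
Each nonnegative sequence below satisfies $[A_-]\le[A]/\vartheta+O(1)$.

Let $\mathcal F_k$ be generated by the draws and decoding outcomes of rounds up to $k$. Then $w^k$ is $\mathcal F_k$-measurable. The vectors $v^k,\bar v^k,h^k$ are $\mathcal F_{k-m}$-measurable, and the indicators $I_u^k$ of tier $m$ are jointly independent of $\mathcal F_{k-m}$.

### Step 1: One User

Put $Z=Nw$ and $q=g+Z-rZ_-$. Add (19), taken with $t=r^2$ and $v'=v_-$, to $\nu$ times (18), taken with $v'=\bar v$. Using (14),
$$V-r^2V_-+\nu(J-\bar J)+\frac\nu{2L}\|g-\bar g\|^2\le\Big\langle g,(1-r^2)(\mathsf Dw)_--\frac{g-r^2g_-}L\Big\rangle.$$
Since $L(1-r^2)\mathsf Dw=r\big((2+r)Z-r^2Z_-\big)$, the right side equals $\langle g,2rZ_-+r^2q_--g\rangle/L$.

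Let $T=\|Z\|^2+r\langle q,Z\rangle+\frac12\|q\|^2$. Substituting $g=q-Z+rZ_-$ and expanding gives
$$\langle g,2rZ_-+r^2q_--g\rangle=r^2T_--T+\langle(2+r)q-r^2q_-,Z\rangle-\tfrac{r^2}2\|q-q_-\|^2-\tfrac{1-r^2}2\|q\|^2.$$
Hence $\Psi=V+T/L$ satisfies
$$\Psi-r^2\Psi_-+\nu(J-\bar J)+\frac\nu{2L}\|g-\bar g\|^2\le(r^{-1}-r)\langle\mathsf Dq,w\rangle.\tag{27}$$

From $T=\frac12\|q+rZ\|^2+(1-\frac{r^2}2)\|Z\|^2$ we get $\|Z\|^2\le2T$ and $\|q-Z\|^2\le10T$. So $\frac12\|g\|^2\le10T+2r^2T_-$, and therefore $[J]\le12[\Psi]+O(1)$.

For $k>m$ we have $\mathbb E\bar J=(1-\lambda)\mathbb E\bar J_-+\lambda\mathbb EJ_-$. Summing gives $(\lambda-1+\vartheta)[\bar J]\le\lambda[J]+O(1)$. By (26), $1-\vartheta\le\lambda/2$, so
$$\nu\big([\bar J]-[J]\big)\le\frac{2\nu(1-\vartheta)}\lambda[J]+O(1)\le\frac\varepsilon2(1-\vartheta)[\Psi]+O(1).$$
By concavity, $1-r^2/\vartheta=1-e^{-\varepsilon\rho_0m}\ge\frac\varepsilon2(1-\vartheta)$. Thus $[\Psi-r^2\Psi_-+\nu(J-\bar J)]\ge-O(1)$.

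Since $r^{-1}-r\le3\rho_0m$, inequalities (27) and (26) give
$$[\langle\mathsf Dq,w\rangle]\ge\frac{\varepsilon\lambda}{288\rho_0mL}[\|g-\bar g\|^2]-O(1)\ge\frac8{\kappa_m\lambda}[\|g-\bar g\|^2]-O(1).\tag{28}$$

### Step 2: The Selection Noise of One Tier

Fix a tier $m$, and let all sums in this step run over its users. Put $\xi=\sum_u(\hat q_u-q_u)$. For $k\ge1$,
$$\xi^k=\sum_u(I_u^k/\lambda_u-1)(g_u^k-h_u^k).$$
Given $\mathcal F_{k-m}$, this has mean zero. Different groups are independent, and at most one indicator per group is nonzero. Hence $\mathbb E\|\xi^k\|^2\le\sum_u\mathbb E\|g_u^k-h_u^k\|^2/\lambda_u$.

We have $h^k=\bar g^k$ once an earlier upload in the same residue class modulo $m$ has been decoded. Until then they differ by $\nabla f(0)$. The probability of $j$ successive misses in a residue class is $(1-\lambda)^j$, and $1-\lambda<\vartheta$. These terms therefore contribute $O(1)$, and
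$$[\|\xi\|^2]\le\sum_u\frac2{\lambda_u}[\|g_u-\bar g_u\|^2]+O(1).\tag{29}$$

Let $\Delta=w-w_-$ and $\kappa=\kappa_m$. For $k>m$, the zero conditional means give $\mathbb E\langle\xi,w\rangle=\mathbb E\langle\xi,\Delta\rangle$ and $\mathbb E\langle\xi_-,w\rangle=\mathbb E\langle\xi_-,\Delta+\Delta_-\rangle$. Since $(2-r)(1+r)\ge2$, Young's inequality yields
$$-\mathbb E\langle\mathsf D\xi,w\rangle\le\mathbb E\Big(\frac{3\kappa}8\|\Delta\|^2+\frac{\kappa r^2}8\|\Delta_-\|^2+\frac9{4\kappa}\|\xi\|^2+\frac{r^2}\kappa\|\xi_-\|^2\Big).$$
Consequently,
$$[\langle\mathsf D\xi,w\rangle]\ge-\frac\kappa2[\|\Delta\|^2]-\frac4\kappa[\|\xi\|^2]-O(1).\tag{30}$$

Finally, $2\langle\Delta,w\rangle=\|\Delta\|^2+\|w\|^2-\|w_-\|^2$ and $\vartheta^{-1}-1\le4\rho_0m$. Therefore
$$\kappa[\langle\Delta,w\rangle]\ge\frac\kappa2[\|\Delta\|^2]-\frac{\varepsilon\mu}{4M}[\|w\|^2]-O(1).\tag{31}$$

### Step 3: Summation

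Take the inner product of (15) with $w^k$ and apply $[\cdot]$. By (28)–(31), the terms in $\|g-\bar g\|^2$ and $\|\Delta\|^2$ cancel within each tier. What remains is
$$0\ge(\mu_0-\varepsilon\mu/4)\,[\|w\|^2]-O(1).$$
Since $\mu_0\ge\varepsilon\mu/2$, we get $[\|w\|^2]=O(1)$. The last term of this sum gives, in the original variables, $\mathbb E\|w^K-w^*\|^2\le C_0e^{-2(1-\varepsilon)\rho_0K}R^2$. ∎
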